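\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\na}{\nabla}
\newcommand{\la}{\lambda}
\newcommand{\hf}{\tfrac12}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{A primal-dual method that detects infeasibility rapidly\\ and uniformly up to the boundary of feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Starting from a primal-dual system with two complementary parameters, we construct a globally convergent method for nonlinear programs with inequality constraints. Under a second-order sufficient condition it converges Q-quadratically, whether the limit is a Karush-Kuhn-Tucker point, an infeasible stationary point or a singular stationary point. The Hessians need only be Lipschitz continuous, and neither a constraint qualification nor strict complementarity is assumed. Under the strong second-order condition the speed is uniform in the problem: from one fixed neighborhood, every nearby program, feasible or not, is solved to accuracy $\epsilon$ with $O(\ln\ln(1/\epsilon))$ convex subproblems and linear systems. A variant detects infeasibility of margin $\delta$ with $\log_2\ln(1/\delta)+O(1)$ evaluations. We prove that this count is optimal for deterministic methods up to the additive constant, and that $\Omega(\delta^{-1/3})$ evaluations can be necessary when only the ordinary second-order condition holds.
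\end{abstract}

\section{Introduction}

We consider the nonlinear program
\begin{equation}\label{P}
\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i\in\mathcal I=\{1,\dots,m\},
\end{equation}
where $x\in\R^n$, $m\ge1$, and all functions are twice continuously differentiable. A method that assumes nothing about the constraints can end at three kinds of points. These are Karush-Kuhn-Tucker (KKT) points, infeasible stationary points of the violation $v(x)=\|\max(0,c(x))\|$, and singular stationary points, that is, Fritz John points with zero weight on the objective.

Fast convergence to infeasible stationary points was established for SQP methods by Byrd, Curtis and Nocedal \cite{BCN} and by Burke, Curtis and Wang \cite{BCW}, under linear independence, strict complementarity and second-order conditions. Armand and Tran \cite{AT} treated a barrier-augmented Lagrangian method. Our starting point is the interior-point method of Dai, Liu and Sun \cite{DLS}. They prove global convergence to one of the three kinds of points (Theorem 4.10 there). Under linear independence and a second-order condition, they also prove that the step is quadratically convergent at a KKT point or an infeasible stationary point, provided a parameter is of the order of the squared distance to the limit (Theorems 5.6 and 5.12).

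Two questions remain. The first, raised in \cite[Section 6.1]{DLS}, is rapid convergence to a singular stationary point. The second is whether detection stays rapid when the problem is only slightly infeasible. The family
\begin{equation}\label{fold}
\min\ x\quad\text{s.t.}\quad x^2+\delta\le0
\end{equation}
shows that they are linked. Its stationary point is a KKT point for $\delta<0$, singular for $\delta=0$, and infeasible for $\delta>0$. For $\delta>0$, Newton's method for $\hf v^2$ maps $x$ to $2x^3/(3x^2+\delta)$. This iteration is asymptotically fast, but it does no better than halve $x$ while $x^2\ge\delta$. It therefore spends a number of steps of order $\ln(1/\delta)$ in a linear phase. The theorems above concern one fixed problem and do not exclude this behavior.

We answer both questions under second-order conditions, without a constraint qualification or strict complementarity.
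\begin{enumerate}
\item Our method is globally convergent (Theorem \ref{global}). Its iterates converge Q-quadratically to stationary points of all three kinds, and all its parameters are computed from the current iterate (Theorem \ref{thmA}).
\item Under the strong second-order condition, $O(\ln\ln(1/\epsilon))$ subproblems suffice for all nearby problems, with the same constant and the same set of starting points (Theorem \ref{thmB}). Within this family the infeasibility margin and the nonzero singular values of the active gradients may be arbitrarily small, and the KKT multipliers arbitrarily large.
\item A variant needs only $\log_2\ln(1/\delta)+O(1)$ evaluations to detect a margin $\delta$ (Theorem \ref{thmC}). This is optimal, and the strong condition cannot be replaced by the ordinary one (Theorems \ref{low1} and \ref{low2}).
\end{enumerate}
We know of no earlier result of the second or third type for \eqref{P}. Our method is different from that of \cite{DLS}: it has no barrier parameter, and it is safeguarded by convex subproblems, which we assume are solved exactly. At an infeasible or strictly complementary limit, its iterations eventually use linear algebra alone.

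Several earlier works deal with degeneracy for a fixed problem. The closest on singular points is that of Izmailov and Uskov \cite{IU}, who obtain local superlinear convergence for equality constraints by applying the Gauss--Newton method to a Fritz John system; see also the $p$-factor methods \cite{SPT}. At KKT points, stabilized SQP converges fast without linear independence \cite{W,FS}. The local theorem of \cite{FS} needs the second-order condition at one multiplier only, and is not contained in ours.

Most of our ingredients have precedents. The safeguard combines the moving balls model \cite{AST} with the phase I--phase II idea \cite{PTM}; a recent infeasible-start method of related type is \cite{LM}. We identify active constraints as in \cite{FFK}, take a second working set from a subproblem as in \cite{BGNW}, and truncate the rank of the Jacobian as in \cite{Z}. Lemma \ref{stab} is a counterpart, without a constraint qualification, of stability results of Kojima \cite{K} and Gfrerer \cite{G}. The idea that progress can be slow only near boundedly many scales comes from linear programming \cite{VY,MT}. The lower bounds use the standard resisting oracle, and doubly logarithmic lower bounds are known in unconstrained convex minimization \cite{ASS}.

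Section 2 introduces the primal-dual system and Section 3 the algorithm. Global and local convergence are analyzed in Sections 4 and 5. Section 6 contains the lower bounds, and Section 7 concludes.

We write $c_0=f$ and $c=(c_1,\dots,c_m)$. The columns of $\na c$ are the constraint gradients, and a subscript $W\subseteq\mathcal I$ selects components. We put $a_\pm=\max(0,\pm a)$ componentwise. Norms are Euclidean or spectral, $A^\dagger$ is the pseudoinverse, and $\sigma_j(A)$ is the $j$th largest singular value, taken to be zero beyond the rank. The closed ball is $\Ball(x,r)$. Pairs of numbers are compared lexicographically. An \emph{evaluation} returns the values, gradients and Hessians of $c_0,\dots,c_m$ at one point.

\section{A primal-dual system with two complementary parameters}

Let
\[
\mathcal W=\{w=(\rho,\mu,\la,y)\in\R_+\times\R_+\times\R^m_+\times\R^m_+:\ \rho\mu=0,\ \la^Ty=0,\ \rho+\|\la\|=1\}
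\]
and $L(x,w)=\rho f(x)+\la^Tc(x)$. Derivatives of $L$ are taken in $x$. For $w\in\mathcal W$, the vectors $\mu\la$ and $y$ are the positive and negative parts of $\mu\la-y$, and
\begin{equation}\label{parts}
\|\mu\la\|=\mu=\la^T(\mu\la-y).
\end{equation}
As in \cite{BCN,DLS}, the parameter $\rho$ scales the objective. Consider the system
\begin{equation}\label{sys}
\na L(x,w)=0,\qquad c(x)=\mu\la-y,\qquad w\in\mathcal W .
\end{equation}
Every solution has $\mu=v(x)$. The solutions with $\rho>0$ give the KKT points. Those with $\mu>0$ give the infeasible stationary points, where $\na c(x)c(x)_+=0$. Those with $\rho=\mu=0$ give the singular stationary points. In all three cases we call $x$ \emph{stationary} and $w$ a \emph{multiplier} of $x$.

\begin{defi}
A \emph{certificate} at $x$ is a triple $(x,d,w)$ with $d\in\R^n$ and $w\in\mathcal W$. Its \emph{size} is
\[
t=\max\big\{\|d\|,\ \|\na L(x,w)\|,\ \|c(x)+\na c(x)^Td+y-\mu\la\|^{1/2}\big\}.
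\]
\end{defi}

The square root reflects \eqref{fold}, where a change of $t^2$ in the constraint can move the solution by $t$.

\begin{lem}\label{basic}
(1) A local minimizer of the pair $(v,f)$ is stationary.

(2) If the certificates $(x_j,d_j,w_j)$ have sizes tending to zero and $x_j\to\bar x$, then $\{w_j\}$ is bounded and its limit points are multipliers of $\bar x$.
\end{lem}
\begin{proof}
(1) If $v(x)>0$, then $\na v(x)=0$. Otherwise $x$ is a local solution of \eqref{P} and satisfies the Fritz John conditions.

(2) The vectors $\mu_j\la_j-y_j$ tend to $c(\bar x)$, so $\mu_j$ and $y_j$ are bounded. Since $\mathcal W$ is closed, we may pass to the limit.
\end{proof}

\section{The algorithm}

The outer algorithm tries to reduce the size of a certificate by Newton steps. When these fail, an inner algorithm halves the size by solving convex subproblems.

\subsection{A convex subproblem}

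Given $x$ and $M\ge1$, let
\[
\phi_i(d)=c_i(x)+\na c_i(x)^Td+\tfrac M2\|d\|^2\quad(0\le i\le m),\qquad \phi=(\phi_1,\dots,\phi_m).
\]
The \emph{subproblem} is to minimize the pair $(\|\phi(d)_+\|,\phi_0(d))$. Both stages are convex, and a solution $d$ exists by coercivity. Put $\ell(d',w)=\rho\phi_0(d')+\la^T\phi(d')$. By Lemma \ref{basic}(1) there is $w\in\mathcal W$ with $\na_d\ell(d,w)=0$ and $\phi(d)=\mu\la-y$. We denote any such certificate $(x,d,w)$ by $\cC(x,M)$. With $\omega=\rho+\sum_i\la_i\in[1,\sqrt m]$, we have
\begin{equation}\label{ident}
\ell(d',w)=\rho\phi_0(d)+\mu+\tfrac{\omega M}2\|d'-d\|^2\quad\text{for all }d'.
\end{equation}

\begin{lem}\label{sub}
Let $(x,d,w)=\cC(x,M)$ have size $t$.

(1) $\|d\|\le t\le\sqrt m\,M\|d\|$ and $M\|d\|\le\max_{0\le i\le m}\|\na c_i(x)\|$.

(2) Suppose that
\begin{equation}\label{test}
c_i(x+d)\le\phi_i(d),\qquad 0\le i\le m .
\end{equation}
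If $\mu>0$, then $v(x+d)\le\mu\le v(x)-\hf\|d\|^2$. If $\mu=0$, then $x+d$ is feasible. If $x$ is feasible, then $\mu=0$ and
\begin{equation}\label{desc}
\la^Tc(x)_-+\hf\|d\|^2\le\rho\,(f(x)-f(x+d)).
\end{equation}
\end{lem}
\begin{proof}
We have $\na L(x,w)=-\omega Md$, and each component of $c(x)+\na c(x)^Td+y-\mu\la$ equals $-\frac M2\|d\|^2$. This gives (1). For (2), \eqref{test} yields $v(x+d)\le\|\phi(d)_+\|=\mu$, and minimality yields $\mu\le\|\phi(0)_+\|=v(x)$. The remaining inequalities follow from \eqref{ident} with $d'=0$, since $\ell(0,w)=L(x,w)$ and $\la^Tc(x)\le v(x)$.
\end{proof}

\subsection{The Newton step}

The step depends on a certificate $(x,d,w)$, a threshold $\eta>0$, and a working set $W\supseteq\{i:y_i=0\}$. Note that $\la$ vanishes outside $W$. Let $H=\na^2L(x,w)$ and $A=\na c_W(x)$. Form $A_\eta$ by replacing with zero the singular values of $A$ that are at most $\eta$, and let $\Pi=A_\eta^\dagger A_\eta$. Set
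\[
\hat\rho=\begin{cases}0&\text{if $[\na f(x),A]$ has more singular values above $\eta$ than $A$},\\ \rho&\text{otherwise}.\end{cases}
\]
Solve, for $p\in\R^n$ and $q\in\range\Pi$, the square linear system
\begin{equation}\label{newton}
Hp+A_\eta q=-(\hat\rho\na f(x)+A\la_W),\qquad A_\eta^Tp-\mu q=-\Pi(c_W(x)-\mu\la_W).
\end{equation}
The \emph{trial point} $x^+=x+p$ is defined if the solution is unique and $\|p\|\le\eta$.

A certificate at $x^+$ can often be written down without a subproblem. In the following two rules, $c$, $\na c$, $\na f$, $A$ and $A_\eta$ are computed at $x^+$.
\begin{itemize}
\item If $\mu>\eta$ and $v(x^+)>0$, take $d^+=0$ and $w^+=(0,v(x^+),c_+/v(x^+),c_-)$.
\item If $\mu\le\eta$, let
\[
d^+=-(A_\eta^T)^\dagger c_W,\qquad \la'_W=\la_W-A_\eta^\dagger(\hat\rho\na f+A\la_W),\qquad y^+_W=0,\qquad\mu^+=0.
\]
For $i\notin W$ let $\la'_i=0$ and $y_i^+=(c_i+\na c_i^Td^+)_-$. If $(\hat\rho,\la')$ is nonnegative and nonzero, divide it by $\hat\rho+\|\la'\|$ to obtain $(\rho^+,\la^+)$.
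\end{itemize}
When one of these rules succeeds, we call $(x^+,d^+,w^+)$ the \emph{explicit certificate}.

\subsection{The framework of the algorithm}

Let $\eta(t)=t\ln(2+1/t)$ and $\eta(0)=0$. As $t\to0$, both $\eta(t)$ and $t/\eta(t)$ tend to zero.

\begin{alg}\label{alg1}\
\begin{description}
\item[Step 0.] Given $x_0$ and $\epsilon\ge0$, let $(x_0,d_0,w_0)=\cC(x_0,1)$ and $l=0$.
\item[Step 1.] Let $t_l$ be the size of $(x_l,d_l,w_l)$. If $t_l\le\epsilon$, stop. Set $\eta=\eta(t_l)$.
\item[Step 2.] Compute the trial point for $W=\{i:y_{li}\le\eta\}$. If it is defined, take its explicit certificate, or $\cC(x^+,1)$ if there is none. Accept this certificate if its size is at most $\min(t_l/2,t_l^{3/2})$.
\item[Step 3.] Compute the trial point for $W=\{i:y_{li}=0\}$. If it is defined and $\cC(x^+,1)$ has size at most $t_l/2$, accept $\cC(x^+,1)$.
\item[Step 4.] (Inner algorithm.) Set $x=x_l$ and $M=1$.

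4.1. Compute $(x,d,w)=\cC(x,M)$, and accept it if its size is at most $t_l/2$.

4.2. If \eqref{test} holds, \emph{move} from $x$ to $x+d$. Otherwise double $M$. Go to 4.1.
\end{description}
As soon as a certificate is accepted, it becomes $(x_{l+1},d_{l+1},w_{l+1})$, and the algorithm increases $l$ and returns to Step 1.
\end{alg}

\section{Global convergence}

\begin{ass}\label{bdd}
The outer and inner iterates lie in a bounded set.
\end{ass}

\begin{thm}\label{global}
Suppose that Assumption \ref{bdd} holds and $\epsilon=0$. Then every call of the inner algorithm is finite. Algorithm \ref{alg1} either stops at a stationary point, or generates an infinite sequence each of whose limit points is a KKT point, a singular stationary point or an infeasible stationary point.
\end{thm}
\begin{proof}
Suppose that a call is infinite. Its steps $d$ are bounded by Lemma \ref{sub}(1). Hence \eqref{test} holds once $M$ exceeds the norms of the Hessians on a fixed ball, and $M$ is eventually constant. All sizes exceed $t_l/2$, so $\|d\|$ is bounded away from zero. By Lemma \ref{sub}(2), only finitely many moves have $\mu>0$. The iterates then become and remain feasible, and by \eqref{desc} each move lowers $f$ by a fixed amount. This contradicts Assumption \ref{bdd}. The rest follows from $t_{l+1}\le t_l/2$ and Lemma \ref{basic}(2).
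\end{proof}

\section{Local convergence}

Fix a problem $\bar P$ of the form \eqref{P}, a stationary point $\bar x$ of $\bar P$, and numbers $R,\Lambda>0$.

\begin{ass}\label{lip}
The Hessians of all problems considered are $\Lambda$-Lipschitz on $\Ball(\bar x,R)$.
\end{ass}

This assumption is in force from now on. Let $\cN(r)$ be the set of such problems whose values, gradients and Hessians at $\bar x$ differ from those of $\bar P$ by at most $r$. We always take $r\le1$ and work in $\Ball(\bar x,R)$. \emph{The constants in $O(\cdot)$, and the meaning of ``small'', depend only on $\bar P,\bar x,R,\Lambda$}, and on the constants in any $O(\cdot)$ hypothesis of the statement at hand.

For $\bar P$, let $a_i=\na c_i(\bar x)$, $\bar\mu=v(\bar x)$ and $\bar W=\{i:c_i(\bar x)\ge0\}$. For a multiplier $\bar w$, let $\bar H=\na^2L(\bar x,\bar w)$, $I_+=\{i:\bar\la_i>0\}$ and $I_0=\bar W\setminus I_+$.

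\begin{defi}
The second-order condition (SO) holds if, for every multiplier $\bar w$ and every $z\ne0$,
\[
z^T\bar Hz+\frac1{\bar\mu}\Big[\sum_{i\in I_+}(a_i^Tz)^2+\sum_{i\in I_0}(a_i^Tz)_+^2\Big]>0,
\]
where $0/0=0$ and $a/0=+\infty$ for $a>0$. The strong condition (SSO) is the same with the sum over $I_0$ omitted.
\end{defi}

For $\bar\mu=0$ these are the usual second-order and strong second-order sufficient conditions, imposed at each Fritz John multiplier. Condition (SSO) holds in \eqref{fold} for every $\delta$.

The local hypothesis \cite[Assumption 5.1]{DLS} involves weights that are limits along the run of the algorithm. It implies (SSO) under strict complementarity, and also if it is imposed for all possible weights. At infeasible points (SSO) is weaker even in the first case, because it includes the term in brackets. For instance, at the point $(-0.2,0)$ of problem (TP2) in \cite{DLS}, the matrix $\bar\mu\bar H=\operatorname{diag}(0,0.8)$ is singular and their hypothesis fails. The bracket adds $\operatorname{diag}(1.25,0)$, so (SSO) holds.

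We begin with three lemmas. A star denotes a quantity evaluated at $x^*$. We also use the fact that, if $(x,d,w)$ has small size $t$, then $(x+d,0,w)$ has size $O(t)$.

\begin{lem}\label{upper}
Let $x^*$ be stationary for $P\in\cN(1)$, with multiplier $w^*$, and let $e=\|x-x^*\|$.

(1) The step in $\cC(x,M)$ satisfies $d=O(e)$, uniformly in $M\ge1$.

(2) If $(x,d,w)$ has size $O(t)$ and $e=O(t)$, then $\mu-\mu^*=O(t^2)$.
\end{lem}
\begin{proof}
(1) Put $d^*=x^*-x$, so that $\phi_i(d^*)=c_i^*+O(Me^2)$. Suppose that $(\mu^*,f^*)\le(\mu,\phi_0(d))$. Then $\rho f^*\le\rho\phi_0(d)$ and $\la^Tc^*\le\mu^*\le\mu$. So \eqref{ident} with $d'=d^*$ gives $M\|d-d^*\|^2=O(Me^2)$.

In the opposite case, $\rho^*\phi_0(d)\le\rho^*f^*$ and $\la^{*T}\phi(d)\le\mu\le\mu^*$. Hence $\ell(d,w^*)-\ell(d^*,w^*)\le O(Me^2)$. The function $\ell(\cdot,w^*)$ is $M$-strongly convex and its gradient at $d^*$ is $O(Me)$. Again $d-d^*=O(e)$.

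(2) We have $\mu\la-y=c^*+\na c(x)^T(x+d-x^*)+O(t^2)$. If $\mu>0$, then $\na c(x)\la=O(t)$, and multiplication by $\la^T$ gives $\mu\le\mu^*+O(t^2)$. If $\mu^*>0$, then $\na c(x)\la^*=O(t)$, and multiplication by $\la^{*T}$ gives $\mu^*\le\mu+O(t^2)$. Each inequality is trivial when its left side is zero.
\end{proof}

\begin{lem}\label{coer}
Suppose that (SO) holds and let $J=\bar W$, or that (SSO) holds and let $J=\{i:\la_i\ge\kappa\}$. For a suitable constant $\kappa>0$, every certificate of size at most $\kappa$ at a point $x\in\Ball(\bar x,\kappa)$, for any $P\in\cN(\kappa)$, satisfies
\begin{equation}\label{co}
z^T\na^2L(x,w)z+\frac1{\mu+\kappa}\sum_{i\in J}(\na c_i(x)^Tz)^2\ge\kappa\|z\|^2\quad\text{for all }z.
\end{equation}
\end{lem}
\begin{proof}
Otherwise there are counterexamples with $\kappa_j\to0$ and $\|z_j\|=1$. As in Lemma \ref{basic}(2), along a subsequence $z_j\to z$ and $w_j$ tends to a multiplier $\bar w$ of $\bar x$ for $\bar P$. In the first case $J=I_+\cup I_0$, and in the second $J\supseteq I_+$ for large $j$. Taking the lower limit contradicts (SO) or (SSO), respectively.
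\end{proof}

\begin{lem}\label{step}
Let $P\in\cN(1)$ and $0<t\le\theta\le1$. Consider the Newton step with $\eta=\eta(t)$ at a certificate of size $O(t)$ that satisfies \eqref{co} for some $J\subseteq W$. Let $x^*$ be any point with $x-x^*=O(t)$, and let $A^*=\na c_W(x^*)$. Suppose that, for some vectors $\tilde\la$ and $h$,
\begin{gather}
A-A_\eta=O(t),\qquad A_\eta^\dagger=O(\theta/t),\label{N1}\\
\hat\rho-\rho=O(\theta),\qquad\tilde\la-\la_W=O(\theta),\qquad h=O(\theta t),\label{N2}\\
\hat\rho\na f^*+A^*\tilde\la=O(\theta t),\qquad c_W^*-\mu\tilde\la=A^{*T}h+O(t^2).\label{N3}
\end{gather}
If $t$ is small, then the trial point is defined and $x^+-x^*=O(\theta t)$.
\end{lem}
\begin{proof}
Suppose that $Hz+A_\eta q'=g$ and $A_\eta^Tz=\mu q'$. Then $\mu\|q'\|^2\ge\|A_\eta^Tz\|^2/(\mu+\kappa)$, and $\|A_\eta^Tz\|^2\ge\|A^Tz\|^2-\eta^2\|z\|^2$. By \eqref{co},
\begin{equation}\label{solve}
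z^Tg=z^THz+\mu\|q'\|^2\ge(\kappa-\eta^2/\kappa)\|z\|^2\ge\tfrac\kappa2\|z\|^2 .
\end{equation}
Since $A_\eta$ is injective on $\range\Pi$, it follows that \eqref{newton} has a unique solution.

Let $u=x-x^*$ and $q'=q+\Pi(\la_W-\tilde\la)$. Taylor expansion and \eqref{N2}--\eqref{N3} give
\[
\hat\rho\na f(x)+A\tilde\la=Hu+O(\theta t),\qquad c_W(x)=\mu\tilde\la+A^T(u+h)+O(t^2).
\]
Insert these in \eqref{newton}, and use $(A-A_\eta)(\la_W-\tilde\la)=O(\theta t)$ and $\Pi A^T=A_\eta^T$. We obtain
\[
H(u+p)+A_\eta q'=O(\theta t),\qquad A_\eta^T(u+p+h)-\mu q'=\Pi b,\qquad b=O(t^2).
\]
By \eqref{N1}, $\Pi b=A_\eta^Th_1$ with $h_1=O(\theta t)$. Now \eqref{solve} applies to $z=u+p+h-h_1$ with $g=O(\theta t)$, and gives $u+p=O(\theta t)$. In particular $\|p\|=O(t)\le\eta$.
\end{proof}

\subsection{Rapid convergence to stationary points of all three kinds}

In this subsection the problem is $\bar P$.

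\begin{lem}\label{eb}
Under (SO), every certificate of small size $t$ at a point $x$ near $\bar x$ satisfies $x-\bar x=O(t)$.
\end{lem}
\begin{proof}
We may assume $d=0$. If the claim fails, there is a sequence of certificates with $u=x-\bar x\to0$, $e=\|u\|>0$ and $t=o(e)$. Along a subsequence, $u/e\to z$ and $w$ tends to a multiplier $\bar w$.

Let $\bar\mu>0$. Then eventually $\rho=0$ and $\mu\la=c(x)_++o(e^2)$, so $\na c(x)c(x)_+=o(e)$. Dividing by $e$ and passing to the limit gives
\[
\bar\mu\bar Hz+\sum_{i\in I_+}(a_i^Tz)a_i+\sum_{i\in I_0}(a_i^Tz)_+a_i=0 .
\]
Multiplication by $z^T$ contradicts (SO).

Let $\bar\mu=0$. Expansion at $x$ and \eqref{parts} give
\[
\hf u^T\bar Hu+o(e^2)=L(\bar x,w)-L(x,w)\le\rho(f(\bar x)-f(x))-\mu+o(e^2).
\]
If $\rho(f(\bar x)-f(x))\le0$ along a subsequence, then $z^T\bar Hz\le0$, and $\mu=O(e^2)$ along it. Otherwise we eventually have $\mu=0$, $f(x)<f(\bar x)$ and $c(x)\le o(e^2)$. Then
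\[
\hf u^T\bar Hu+o(e^2)=L(x,\bar w)-L(\bar x,\bar w)\le o(e^2),
\]
and again $z^T\bar Hz\le0$. In both cases $c(x)=-y+O(e^2)$, with $y_i=0$ on $I_+$. Hence $a_i^Tz=0$ on $I_+$ and $a_i^Tz\le0$ on $I_0$, which contradicts (SO).
\end{proof}

\begin{thm}\label{thmA}
Let $\bar x$ be a KKT point, a singular stationary point or an infeasible stationary point satisfying (SO), and let $\epsilon=0$. Suppose that $\bar x$ is a limit point of $\{x_l\}$, or that $x_0$ is close enough to $\bar x$. Then Algorithm \ref{alg1} either stops at $\bar x$, or accepts Step 2 for all large $l$ and satisfies
\[
x_l\to\bar x,\qquad\|x_{l+1}-\bar x\|=O(\|x_l-\bar x\|^2).
\]
If $\bar x$ is infeasible, or if $I_0=\emptyset$ for every multiplier, then only finitely many subproblems are solved.
\end{thm}
\begin{proof}
Put $x^*=\bar x$. Consider an iteration with $x_l$ near $\bar x$ and $t=t_l>0$ small; for a close starting point, $t_0$ is small by Lemma \ref{upper}(1). Lemma \ref{eb} gives $x_l-\bar x=O(t)$, and hence
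\[
y=c^*_-+O(t),\qquad\mu\la=c^*_++O(t).
\]
So Step 2 uses $W=\bar W$. The numbers of singular values of $A$ and $[\na f,A]$ above $\eta$ equal the ranks of $A^*$ and $[\na f^*,A^*]$. In particular \eqref{N1} holds with $\theta=t$.

We verify \eqref{N2}--\eqref{N3} with $\theta=t$ and $h=0$. If $\bar\mu>0$, then $\mu>\eta$ and $\rho=0$, and we take $\tilde\la=c_W^*/\mu$. If $\bar\mu=0$, then $c_W^*=0$, and $\mu=O(t^2)\le\eta$ by Lemma \ref{upper}(2). Moreover $\rho\na f^*+A^*\la_W=O(t)$. Either $\na f^*\in\range A^*$ and $\hat\rho=\rho$, or else $\rho=O(t)$ and $\hat\rho=0$. In both cases we can take
\[
\tilde\la=\la_W-A^{*\dagger}(\hat\rho\na f^*+A^*\la_W),
\]
for which $\hat\rho\na f^*+A^*\tilde\la=0$. Lemmas \ref{coer} and \ref{step} now give $e^+:=\|x^+-\bar x\|=O(t^2)$.

Next we show that the certificate taken at $x^+$ has size $O(e^+)$. For $\cC(x^+,1)$ this follows from Lemmas \ref{sub}(1) and \ref{upper}(1). If $\bar\mu>0$, the explicit certificate exists and has size $\|\na v(x^+)\|=O(e^+)$. If $\bar\mu=0$, then at $x^+$ both $A$ and $A_\eta$ equal $A^*+O(e^+)$, and $A_\eta^\dagger=O(1)$. From $c_W=A_\eta^T(x^+-\bar x)+O((e^+)^2)$ we get $d^+=O(e^+)$ and $c_W+A^Td^+=O((e^+)^2)$. The constraint residuals outside $W$ vanish. The vector $\hat\rho\na f+A\la_W$ is within $O(e^+)$ of $\range A_\eta$, so $\hat\rho\na f+A\la'_W=O(e^+)$. Finally $(\hat\rho,\la')=(\rho,\la)+O(t)$, so the normalizing factor is close to one.

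Thus Step 2 is accepted, and $t_{l+1}=O(\|x_{l+1}-\bar x\|)=O(t_l^2)$. The argument applies again at the next iteration, and induction gives the stated rate. If $\bar\mu=0$ and $I_0=\emptyset$ for every multiplier, then by Lemma \ref{basic}(2) the components of $\la_W$ are eventually bounded away from zero. Then $\la'\ge0$, and the explicit certificate exists in this case too.
\end{proof}

\subsection{Uniformly rapid convergence}

The last proof uses the smallest nonzero singular values and slacks at the limit. These are not bounded below on $\cN(r)$, so a uniform result needs a different argument. We assume (SSO) for the rest of Section 5.

\begin{lem}\label{stab}
There is a ball $\Ball$ centered at $\bar x$ such that, for small $r$, every $P\in\cN(r)$ has exactly one stationary point $x^*$ in $\Ball$. This point minimizes $(v,f)$ over $\Ball$, and $x^*-\bar x=O(r^{1/4})$. Every certificate of small size $t$ at a point $x\in\Ball$ satisfies $x-x^*=O(t)$.
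\end{lem}
\begin{proof}
We first prove a claim. Let $(x,0,w)$ have size at most $t$, and let $x'$ and $\zeta\in\R^m$ satisfy
\begin{equation}\label{comp}
\|\zeta-c(x')\|\le t^2,\qquad\|\zeta_+\|\le\mu,\qquad\rho f(x')\le\rho f(x).
\end{equation}
The claim is that $z=x'-x=O(t)$ if $r$ and $t$ are small and $x,x'$ are near $\bar x$.

Let $H=\na^2L(x,w)$ and $E=(\mu-\la^T\zeta_+)+\la^T\zeta_-$. Both terms of $E$ are nonnegative. By \eqref{parts} and \eqref{comp}, $L(x',w)-L(x,w)\le-E+O(t^2)$. Hence
\begin{equation}\label{E1}
\hf z^THz+E\le t\|z\|+O(t^2+\|z\|^3).
\end{equation}
Let $J=\{i:\la_i\ge\kappa\}$ and $b=\zeta-\mu\la$. For $i\in J$ we have $y_i=0$, and so
\[
b_i=\na c_i(x)^Tz+O(\|z\|^2+t^2).
\]
In particular $(\zeta_i)_-\le|b_i|\le\kappa^2\le\kappa\la_i$. Also $\|\zeta_+-\mu\la\|^2\le2\mu(\mu-\la^T\zeta_+)$. Therefore
\[
\|b_J\|^2\le\|\zeta_+-\mu\la\|^2+\sum_{i\in J}\big(2\mu\la_i(\zeta_i)_-+(\zeta_i)_-^2\big)\le2(\mu+\kappa)E .
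\]
Combining this with \eqref{E1} and \eqref{co} gives $\frac\kappa2\|z\|^2\le t\|z\|+O(t^2+\|z\|^3)$. The claim follows.

Fix $\Ball$ so that the claim holds on the ball of twice its radius, and let $x^*$ minimize $(v,f)$ over $\Ball$. Suppose first that $\bar x$ has a multiplier $\bar w$ with $\bar\rho=0$. For $P$, the certificate $(\bar x,0,\bar w)$ has size $O(\sqrt r)$, and $v(x^*)\le v(\bar x)\le\bar\mu+O(r)$. Obtain $\zeta$ from $c(x^*)$ by shrinking its positive part to norm $\min(\bar\mu,v(x^*))$. The claim gives $x^*-\bar x=O(\sqrt r)$.

If there is no such multiplier, then $\bar\mu=0$, and by Gordan's theorem some $z$ has $a_i^Tz<0$ for all $i\in\bar W$. The point $\hat x=\bar x+\sqrt r\,z$ is feasible for $P$ when $r$ is small. So $x^*$ is feasible and $f(x^*)\le f(\hat x)$. For any multiplier $\bar w$, the certificate $(\hat x,0,\bar w)$ has size $O(r^{1/4})$. The claim with $\zeta=c(x^*)$ gives $x^*-\hat x=O(r^{1/4})$. In both cases $x^*$ is interior to $\Ball$, and it has a multiplier $w^*$ by Lemma \ref{basic}(1).

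For the last assertion we may assume $d=0$. If $(\mu^*,f^*)\le(\mu,f(x))$, apply the claim with $x'=x^*$ and $\zeta=c^*$. Otherwise apply it to $(x^*,0,w^*)$ with $x'=x$ and $\zeta=\mu\la-y$. The case $t=0$ gives uniqueness.
\end{proof}

From now on $P\in\cN(r)$ with $r$ small, and $x^*$ is given by Lemma \ref{stab}. The number $\mu^*=\min_{\Ball}v$ is the \emph{infeasibility margin} of $P$.

\begin{lem}\label{inner}
If $t=t_l$ is small and $x_l-x^*=O(t)$, then a call of the inner algorithm solves $O(1)$ subproblems and stays within $O(t)$ of $x^*$.
\end{lem}
\begin{proof}
Let $e_k$ be the distance to $x^*$ after $k$ moves. By Lemma \ref{upper}(1), $e_{k+1}=O(e_k)$. It therefore suffices to bound the number of moves by a constant under the assumption that the iterates stay in a fixed small neighborhood of $x^*$. For small $t$ they cannot leave it in that many moves. In this neighborhood $M=O(1)$, so there are $O(1)$ doublings. A move is made only when the size exceeds $t/2$. So at each move
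\begin{equation}\label{long}
t=O(\|d\|),\qquad\|d\|=O(e_k).
\end{equation}

After the first move, $v\le\mu^*+O(t^2)$ by Lemmas \ref{sub}(2) and \ref{upper}(2). Each move with $\mu>0$ lowers $v$ by at least $\hf\|d\|^2$, while $v\ge\mu^*$. By \eqref{long}, after $O(1)$ moves the call has ended or the iterates are feasible.

Consider a move from a feasible point $x$. Then $\mu^*=0$, and the gaps $\Delta_k=f(x)-f^*$ are nonnegative and nonincreasing. Put $u=x-x^*$ and $H=\na^2L(x,w)$. Taylor expansion gives
\[
\ell(-u,w)=\rho f^*-\la^Tc_-^*-\hf u^THu+\tfrac{\omega M}2e_k^2+O(e_k^3).
\]
Comparing with \eqref{ident} and using \eqref{test}, we find
\begin{equation}\label{fejer}
\rho\Delta_{k+1}+\la^Tc^*_-+\tfrac{\omega M}2e_{k+1}^2\le\tfrac{\omega M}2e_k^2-\hf u^THu+O(e_k^3).
\end{equation}
Let $\la_i\ge\kappa$. Then $c_i^*=O(e_k^2)$ by \eqref{fejer}, and $c_i(x)=O(\rho\Delta_k)$ by \eqref{desc}. Hence $\na c_i(x)^Tu=O(\rho\Delta_k+e_k^2)$. By \eqref{co}, there is a constant $\gamma>0$ such that $\rho\Delta_k\le\gamma e_k$ implies $u^THu\ge\frac\kappa2e_k^2$. In that case \eqref{fejer} gives
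\begin{equation}\label{contract}
e_{k+1}^2\le\Big(1-\frac\kappa{4\omega M}\Big)e_k^2 .
\end{equation}

Consider the first move from a feasible point with $\rho\Delta_k>\gamma e_k$, if there is one. At that move $e_k=O(t)$. Since $\Delta_k=O(e_k)$, we have $1/\rho=O(1)$, and \eqref{fejer} gives $\Delta_{k+1}=O(t^2)$. By \eqref{long}, every later move has $\Delta_j=O(te_j)\le\gamma e_j$. Thus \eqref{contract} fails at most once. Since $e_k$ starts at $O(t)$ and $t=O(e_k)$ at every move, there are $O(1)$ moves.
\end{proof}

We now describe the sizes at which Step 3 may be slow. For $W\subseteq\mathcal I$, let $A^*=\na c_W(x^*)$ and $G^*=[\na f^*,A^*]$. Fix a singular value decomposition of $A^*$, and let $B_j$ retain its $j$ largest singular values. The set $S$ of \emph{scales} of $P$ consists of $1$, $\sqrt{\mu^*}$ and, for every $W$:
\begin{itemize}
\item the singular values of $A^*$ and $G^*$;
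\item the numbers $\|(B_j^T)^\dagger c_W^*\|$, $0\le j\le|W|$;
\item the number $\|A^*(\mu^*I+A^{*T}A^*)^{-1}c_W^*\|$, if $\mu^*>0$.
\end{itemize}
The scales depend on $P$ and are unknown to the algorithm. Their number is at most
\[
N=2+3(m+1)2^m .
\]

\begin{lem}\label{gap}
Let $(x,d,w)$ have size $O(t)$, where $x\in\Ball$ and $t>0$ is small. Suppose that
\begin{equation}\label{nogap}
S\cap(\theta t,\,t/\theta)=\emptyset,\qquad 0<\theta\le\frac1{4\ln(2+1/t)} .
\end{equation}
Then $t\le\theta$, and \eqref{N1}--\eqref{N3} hold for $W=\{i:y_i=0\}$, $\eta=\eta(t)$ and suitable $\tilde\la,h$. Consequently the trial point is defined and $x^+-x^*=O(\theta t)$.
\end{lem}
\begin{proof}
Since $1\in S$, we have $t\le\theta$. Since $t/\theta\ge4\eta$, \emph{any scale that is $O(t)$ is at most $\theta t$}. Lemmas \ref{stab} and \ref{upper}(2) give $x-x^*=O(t)$ and $\mu-\mu^*=O(t^2)$.

The matrices $A$ and $[\na f,A]$ are within $O(t)$ of $A^*$ and $G^*$. So each of their singular values is $O(t)$ or at least $t/(2\theta)$, according as its counterpart at $x^*$ is at most $\theta t$ or at least $t/\theta$. The threshold $\eta$ separates these two groups. This proves \eqref{N1}. Since $y_W=0$, we also have
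\begin{equation}\label{base}
\rho\na f^*+A^*\la_W=O(t),\qquad c_W^*-\mu\la_W=A^{*T}h_0+O(t^2),
\end{equation}
where $h_0=x^*-x-d=O(t)$.

\emph{Case 1: $\sqrt{\mu^*}\ge t/\theta$.} Then $\mu>0$ and $\hat\rho=\rho=0$. Let
\[
K=\mu^*I+A^{*T}A^*,\qquad\tilde\la=K^{-1}c_W^*,\qquad h=A^*\tilde\la .
\]
By \eqref{base}, $K(\tilde\la-\la_W)=A^{*T}(h_0-A^*\la_W)+O(t^2)$, and $h_0-A^*\la_W=O(t)$. The singular value decomposition shows that
\[
\|K^{-1}\|\le1/\mu^*,\qquad\|K^{-1}A^{*T}\|\le1/\sqrt{\mu^*},\qquad\|A^*K^{-1}A^{*T}\|\le1 .
\]
Hence $\tilde\la-\la_W=O(\theta)$ and $h=A^*\la_W+O(t)=O(t)$. But $\|h\|$ is a scale, so $\|h\|\le\theta t$. Since $c_W^*-\mu^*\tilde\la=A^{*T}h$, both relations in \eqref{N3} follow.

\emph{Case 2: $\sqrt{\mu^*}\le\theta t$.} Then $\mu=O(t^2)$. Let $j$ be the number of singular values of $A^*$ that are at least $t/\theta$, and let $B=B_j$. Thus $\|A^*-B\|\le\theta t$ and $\|B^\dagger\|\le\theta/t$. By \eqref{base}, $c_W^*=B^Th_0+O(t^2)$. So $h=(B^T)^\dagger c_W^*$ satisfies $h=O(t)$ and $c_W^*=B^Th+O(t^2)$. Again $\|h\|$ is a scale, so $\|h\|\le\theta t$. The second relation in \eqref{N3} now holds for any bounded $\tilde\la$.

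It remains to choose $\tilde\la$. Let $G=[\na f^*,B]$. Then $\|G-G^*\|\le\theta t$, and $\rho\na f^*+B\la_W=O(t)$.

Suppose that $\sigma_{j+1}(G^*)\ge t/\theta$. Then $\hat\rho=0$. The matrix $G$ has rank $j+1$, its kernel is $\{0\}\times\ker B$, and $\sigma_{j+1}(G)\ge t/(2\theta)$. So $(\rho,\la_W)$ is within $O(\theta)$ of a point $(0,\tilde\la)$ with $B\tilde\la=0$. Then $A^*\tilde\la=O(\theta t)$, as required.

Suppose instead that $\sigma_{j+1}(G^*)\le\theta t$. Then $\hat\rho=\rho$ and $\sigma_{j+1}(G)\le2\theta t$. The space $\R\times\range B^T$ has dimension $j+1$, so it contains a unit vector $(\alpha,\xi)$ with $\|\alpha\na f^*+B\xi\|\le2\theta t$. Write $\na f^*=B\nu+g$, where $\nu=B^\dagger\na f^*$ and $g\perp\range B$. Then
\[
|\alpha|\,\|g\|\le2\theta t,\qquad\|\alpha\nu+\xi\|\le2\theta^2\le\hf .
\]
The second inequality and $|\alpha|+\|\xi\|\ge1$ give $|\alpha|(1+\|\nu\|)\ge\hf$. Hence $\|g\|\le4\theta t(1+\|\nu\|)$. Let
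\[
\tilde\la=\la_W-B^\dagger(\rho\na f^*+B\la_W).
\]
Then $\la_W-\tilde\la=\rho\nu+B^\dagger B\la_W=O(\theta)$, and so $\rho\nu=O(1)$. It follows that $\rho\na f^*+B\tilde\la=\rho g=O(\theta t)$, which proves \eqref{N3}.

Finally, $W\supseteq\{i:\la_i\ge\kappa\}$, so Lemmas \ref{coer} and \ref{step} apply.
\end{proof}

\begin{thm}\label{thmB}
Suppose that (SSO) holds at $\bar x$. There are constants $r,C>0$ such that the following hold for every $P\in\cN(r)$, every $x_0\in\Ball(\bar x,r)$ and all $\epsilon,\delta\in(0,0.01)$.

(1) Algorithm \ref{alg1} stops after at most $C\ln\ln(1/\epsilon)$ subproblems, Newton steps and evaluations, including those of the inner algorithm. For all $l$,
\[
\|x_l-x^*\|\le Ct_l,\qquad|\mu_l-\mu^*|\le Ct_l^2 .
\]

(2) If $P$ has a feasible point in $\Ball$, the test $\mu_l>\eta(t_l)$ is never passed. If $\mu^*\ge\delta$, it is passed whenever $t_l\le\delta^2$. Thus the choice $\epsilon=\delta^2$ detects infeasibility with $O(\ln\ln(1/\delta))$ subproblems.
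\end{thm}
\begin{proof}
By Lemmas \ref{stab} and \ref{upper}(1), we can make $\|x^*-\bar x\|$ and $t_0$ as small as needed by reducing $r$. If $x_l\in\Ball$, the two estimates in (1) follow from Lemmas \ref{stab} and \ref{upper}(2). Trial points lie within $\eta(t_l)$ of $x_l$, and Lemma \ref{inner} applies. By induction, all $x_l$ lie in $\Ball$, and each outer iteration uses $O(1)$ subproblems, Newton steps and evaluations.

We count the outer iterations. The scales divide $(\epsilon,1]$ into at most $N$ intervals $(s_-,s_+]$. Fix one of them. For $t_l$ in it, put
\[
a=\ln(s_+/t_l),\qquad b=\ln(t_l/s_-),\qquad\theta=\exp(-\min(a,b)).
\]
Then $a+b\le\ln(1/\epsilon)$, and $(\theta t_l,t_l/\theta)$ contains no scale. When \eqref{nogap} holds, Lemmas \ref{gap} and \ref{upper}(1) show that the certificate of Step 3 has size at most $C_1\theta t_l$, for a constant $C_1$. Let
\[
T=\ln\big(C_1^2+4\ln(2+1/\epsilon)\big)\ge1 .
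\]

Each iteration raises $a$ and lowers $b$ by at least $\ln2$. So $O(T)$ iterations have $\min(a,b)<T$. At any other iteration \eqref{nogap} holds, and $C_1\theta\le\sqrt\theta\le\hf$. Moreover $t_l^{3/2}\le\sqrt\theta\,t_l$, because $t_l\le\theta$. So Step 2 or Step 3 is accepted, and in either case
\[
t_{l+1}\le\sqrt\theta\,t_l .
\]
If $a\le b$, this multiplies $a$ by at least $3/2$. If $b<a$, it at least halves $b$. Each of these events occurs $O(\ln\ln(1/\epsilon))$ times while $a,b\ge1$. The total over all intervals is $O(N\ln\ln(1/\epsilon))$, which proves (1).

If $\mu^*=0$, then $\mu_l\le Ct_l^2\le\eta(t_l)$. If $\mu^*\ge\delta$ and $t_l\le\delta^2$, then $\eta(t_l)+Ct_l^2\le\hf\sqrt{t_l}<\mu^*$, because $t_l\le t_0$ is small. This proves (2).
\end{proof}

\subsection{Rapid convergence with the optimal number of evaluations}

When evaluations are expensive, Algorithm \ref{alg1} can be applied to Taylor models. The following variant uses one evaluation per iteration.

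\begin{alg}\label{alg2}
Given $x_0$, repeat for $k=0,1,\dots$
\begin{description}
\item[Step 1.] Evaluate $P$ at $x_k$. Let $(x_k,d_k,w_k)=\cC(x_k,1)$ have size $t_k$. If $t_k=0$, stop.
\item[Step 2.] Form $P_k$ by replacing each $c_i$, $0\le i\le m$, with its quadratic Taylor polynomial at $x_k$. Run Algorithm \ref{alg1} on $P_k$ from $x_k$ with tolerance $\tau=t_k^{3/2}$. Let $(x',d',w')$ be the result.
\item[Step 3.] Let $x_{k+1}$ be the trial point for $P_k$ at $(x',d',w')$, with $W=\{i:y_i'=0\}$ and $\eta=\eta(\tau)$. If it is not defined, let $x_{k+1}=x'$.
\end{description}
\end{alg}

\begin{thm}\label{thmC}
Suppose that (SSO) holds at $\bar x$. There is $r>0$ such that, for every $P\in\cN(r)$ and $x_0\in\Ball(\bar x,r)$, the iterates of Algorithm \ref{alg2} satisfy
\begin{equation}\label{rate}
\max(t_k,\|x_k-x^*\|)\le\exp(-2^{\,k-3N}).
\end{equation}
If $\mu^*=0$, the test $\mu_k>\eta(t_k)$ is never passed. If $\mu^*\ge\delta$ with $\delta\in(0,0.01)$, it is passed within
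\[
\log_2\ln(1/\delta)+3N+3
\]
evaluations and $O((\ln\ln(1/\delta))^2)$ subproblems.
\end{thm}
\begin{proof}
Suppose that $x_k$ is near $\bar x$ and $t=t_k>0$ is small. Then $x_k-x^*=O(t)$. The data of $P_k$ and $P$ at $\bar x$ differ by $O(\|x_k-\bar x\|)$, so Theorem \ref{thmB} applies to $P_k$. The triple $(x_k,d_k,w_k)$ also has size $t$ for $P_k$. Hence both $x_k$ and $x'$ are within $O(t)$ of the stationary point of $P_k$, and $x'-x_k=O(t)$.

Put $\theta=\sqrt t$. Within distance $O(t)$ of $x_k$, the values of $P_k$ and $P$ differ by $O(t^3)=O(\tau^2)$, and their gradients differ by $O(t^2)=O(\theta\tau)$. So $(x',d',w')$ has size $O(\tau)$ for $P$, and $x'-x^*=O(\tau)$. Since $\|x_{k+1}-x'\|\le\eta(\tau)$, Lemma \ref{upper}(1) gives
\begin{equation}\label{always}
t_{k+1}=O(\|x_{k+1}-x^*\|)=O(\eta(\tau)),\qquad\text{and hence}\qquad t_{k+1}\le t_k^{4/3}.
\end{equation}
For small $r$, this holds for all $k$ by induction.

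Call $k$ \emph{regular} if no scale of $P$ lies in $(t^2,t)=(\theta\tau,\tau/\theta)$. For such $k$, apply Lemma \ref{gap} to $P$ and $(x',d',w')$, with $\tau$ in place of $t$. It provides $\tilde\la$ and $h$ satisfying \eqref{N2}--\eqref{N3}. The gradients of $P_k$ at $x'$ are within $O(\tau)$ of those of $P$ at $x^*$. This is all that was used in that lemma to prove \eqref{N1} and to determine $\hat\rho$. So \eqref{N1} holds for $P_k$, with the same $\hat\rho$. The differences between $P_k$ and $P$ at $x^*$ are within the errors allowed in \eqref{N3}. Lemmas \ref{coer} and \ref{step}, applied to $P_k$ with the reference point $x^*$, now give $x_{k+1}-x^*=O(\theta\tau)=O(t^2)$. Thus $t_{k+1}\le Ct_k^2$ for regular $k$, with a constant $C$.

By \eqref{always}, $t_{k+3}\le t_k^2$. So each scale lies in $(t_k^2,t_k)$ for at most three values of $k$, and all but at most $3N$ iterations are regular. Take $C\ge1$ so large that also $\|x_k-x^*\|\le Ct_k$, and take $r$ so small that $Ct_0\le\exp(-1)$. The number $\ln(1/(Ct_k))$ is at least one, never decreases, and at least doubles at each regular iteration. This proves \eqref{rate}.

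In particular $t_k\le\delta^2$ for $k=\lceil\log_2\ln(1/\delta)\rceil+3N+1$. The statements about the test follow as in Theorem \ref{thmB}(2). Until it is passed we have $\tau>\delta^3$, so each iteration solves $O(\ln\ln(1/\delta))$ subproblems.
\end{proof}

\section{Two simple but hard families of problems}

We consider arbitrary deterministic methods that learn about a problem only through evaluations. Such a method \emph{detects margin $\delta$ on $\cN(r)$} if it distinguishes the members of $\cN(r)$ that have a feasible point in $\Ball(\bar x,r)$ from those with $\min_{\R^n}v=\delta$. Here $r,R,\Lambda>0$ are arbitrary and fixed.

Let $\chi:\R\to[0,1]$ be a smooth function that equals one on $[-\hf,\hf]$ and has compact support in $(-1,1)$. The first example is \eqref{fold} with $\delta=0$, for which (SSO) holds at $\bar x=0$.

\begin{thm}\label{low1}
Let $\bar P$ be the problem of minimizing $x$ subject to $x^2\le0$. Every deterministic method that detects margin $\delta$ on $\cN(r)$ needs at least $\log_2\ln(1/\delta)-O(1)$ evaluations in the worst case.
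\end{thm}
\begin{proof}
Fix a small $\gamma>0$, and let $r_0=\gamma$ and $r_{j+1}=\gamma r_j^2$. We construct functions $\psi_j$ and points $z_j$ with two properties. First, $\psi_j(x)=x-z_j$ on $U_j=(z_j-r_j,z_j+r_j)$. Second, none of the first $j$ queries lies in $U_j$.

Start with $\psi_0(x)=x$ and $z_0=0$. If query $j+1$ is made at $\xi$, choose $s_j\in\{0,2r_{j+1}\}$ with $|\xi-z_j-s_j|\ge r_{j+1}$. Set
\[
z_{j+1}=z_j+s_j,\qquad\psi_{j+1}(x)=\psi_j(x)-s_j\,\chi\big((x-z_j)/r_j\big),
\]
and answer with the constraint $\psi_{j+1}^2$. Both properties persist because $3r_{j+1}\le r_j/2$. Each change has compact support in $U_j$, so the earlier answers remain valid.

The sets $T_j=\{x:r_j/2<|x-z_j|<r_j\}$ are disjoint, and $\psi_k'=1$ outside their union. On $T_j$ with $j<k$ we have $\psi_k=\psi_{j+1}$. There, with absolute constants,
\[
\psi_k=O(r_j),\qquad\psi_k'=1+O(\gamma r_j),\qquad\psi_k''=O(\gamma),\qquad\psi_k'''=O(\gamma/r_j).
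\]
So $\psi_k$ is increasing, and $(\psi_k^2)'''=2\psi_k\psi_k'''+6\psi_k'\psi_k''=O(\gamma)$.

Let $\delta\le\gamma r_k^3$ and
\[
c^\pm(x)=\psi_k(x)^2\pm\delta\,\chi\big((x-z_k)/r_k\big).
\]
Both constraints agree with the first $k$ answers. They equal $x^2$ outside $U_0$ and have third derivatives $O(\gamma)$, so both problems lie in $\cN(r)$ if $\gamma$ is small. We have $c^-(z_k)<0$. On the other hand $\min c^+=\delta$, since $\psi_k^2\ge r_k^2/4\ge\delta$ wherever $|x-z_k|\ge r_k/2$. Thus $k$ evaluations do not suffice. Finally $\gamma r_k=\gamma^{2^{k+1}}$, so $\delta\le\gamma r_k^3$ holds whenever $6\cdot2^k\ln(1/\gamma)\le\ln(1/\delta)$.
\end{proof}

The second example is
\begin{equation}\label{ex2}
\min\ -x_1-x_2\quad\text{s.t.}\quad(x_1+x_2)^2\le0,\quad-x_1\le0,\quad-x_2\le0 .
\end{equation}
Its only multiplier at $\bar x=0$ has $\bar\rho=0$ and $\bar\la=(1,0,0)$. Hence $z^T\bar Hz=2(z_1+z_2)^2$, which is positive for $z\ge0$, $z\ne0$. So (SO) holds and Theorem \ref{thmA} applies, but (SSO) fails.

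\begin{thm}\label{low2}
Let $\bar P$ be \eqref{ex2}. As $\delta\to0$, every deterministic method that detects margin $\delta$ on $\cN(r)$ needs $\Omega(\delta^{-1/3})$ evaluations in the worst case.
\end{thm}
\begin{proof}
Fix small $a,\gamma>0$, and let $h=(\delta/\gamma)^{1/3}$. Answer all queries with the first constraint replaced by $c_1=(x_1+x_2-a)^2+\delta$. This problem has $\min v=\delta$. After $k\le a/(2h)-1$ queries, some interval $(s-h,s+h)\subseteq(0,a)$ contains the first coordinate of no query. The constraint $c_1-2\delta\chi((x_1-s)/h)$ gives the same answers and makes $(s,a-s)$ feasible. The subtracted term has third derivative $O(\gamma)$ and tends to zero in $C^2$ with $\delta$. So both problems lie in $\cN(r)$ for small $\delta$.
\end{proof}

\section{Conclusion}

Singular stationary points lie on the boundary between feasible and infeasible problems, and treating them directly makes infeasibility detection uniformly rapid. Under the ordinary second-order condition, our method converges quadratically to all three kinds of stationary points. Under the strong condition, the worst-case local cost of detecting a margin $\delta$ is $\log_2\ln(1/\delta)+O(1)$ evaluations.

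The results have several limits. The infeasibility detected is local, as it is for the earlier methods. The bound $N$ on the number of scales is exponential in $m$, and we do not know whether this is necessary. Equality constraints are not treated. Singular points at which (SO) fails, such as the solution of (TP4) in \cite{DLS}, are covered only by the global theorem. The method has not been tested numerically.

\end{document}
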